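# On the Distance Property of Geodesic Sliced-Wasserstein on Cartan-Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The geodesic Sliced-Wasserstein discrepancy compares two probability measures on a Cartan-Hadamard manifold through their projections on the geodesics that cross an origin. Bonet, Drumetz and Courty proved that it is a pseudo-distance in general and a distance in the flat case, and conjectured that it is always a distance. We disprove this conjecture in every dimension $d\ge 7$. Our metrics are real-analytic, negatively curved and uniformly close to the Euclidean metric, and one of the two indistinguishable measures can have any prescribed positive continuous density. In the other direction, we show that the discrepancy identifies every compactly supported measure on every real-analytic Cartan-Hadamard manifold, and every discrete measure on every smooth one. On analytic manifolds, compact support is therefore sufficient, and no positive rate of decay can replace it.

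## 1 Introduction

Covariance matrices and embeddings of hierarchies are common examples of data living on manifolds of non-positive curvature. Comparing distributions of such data with the Wasserstein distance is costly. In $\mathbb R^d$, a standard remedy is to average the Wasserstein distances between one-dimensional projections (Rabin et al., 2012). The result is a distance, because a measure is determined by its projections (Cramér and Wold, 1936).

Bonet et al. (2025) carried this idea over to Cartan-Hadamard manifolds, with either geodesic or horospherical projections. They showed that both constructions give pseudo-distances, and distances for pullback Euclidean metrics. They conjectured, in their Section 5.1, that the distance property always holds. The question matters whenever the discrepancy is used as a loss, since otherwise a model can reach zero loss without matching its target.

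**Contributions.** We study the geodesic version, whose definition is recalled in Section 2. Section 3 states our two results. Theorem 1 refutes the conjecture in every dimension $d\ge7$. Theorem 2 proves it for compactly supported measures on all real-analytic manifolds, and for discrete measures on all manifolds. Section 4 describes the construction behind Theorem 1.

## 2 Background

**Geodesic Projections.** Let $(\mathcal M,g)$ be a Cartan-Hadamard manifold, that is, a complete simply connected manifold of non-positive sectional curvature. We assume that its dimension is $d\ge2$. Fix an origin $o$, and let $\lambda_o$ be the uniform probability on the unit sphere $S_o$ of $T_o\mathcal M$. For $v\in S_o$, set
$$P^v(x)=\operatorname*{argmin}_{t\in\mathbb R}\ d_{\mathcal M}\big(x,\exp_o(tv)\big).$$
This map is 1-Lipschitz. Its level set $\{P^v=t\}$ is the union of the geodesics that meet $s\mapsto\exp_o(sv)$ orthogonally at $s=t$.

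**Sliced Discrepancy.** For $p\ge1$ and $\mu,\nu$ in the set $\mathcal P_p(\mathcal M)$ of probability measures with a finite $p$-th moment, let
$$\mathrm{GCHSW}_p^p(\mu,\nu)=\int_{S_o}W_p^p(P^v_\#\mu,P^v_\#\nu)\,\mathrm d\lambda_o(v).$$
This is a pseudo-distance, and $\mathrm{GCHSW}_p\le W_p$ (Bonet et al., 2025, Section 5.1). As $P^v(x)$ is continuous in $v$, it vanishes if and only if $P^v_\#\mu=P^v_\#\nu$ for every $v\in S_o$.

## 3 Distance Property

The results of this section are proved in Appendix B.

### 3.1 A Counterexample

**Theorem 1.** *Let $d\ge7$ and $0<\varepsilon<1/2$. Let $\mu$ be a probability measure on $\mathbb R^d$ with a positive continuous density. There exist*

- *a real-analytic $O(d)$-invariant metric $g$ on $\mathbb R^d$, of negative sectional curvature, with $(1-\varepsilon)^2g_{\rm Eucl}\le g\le g_{\rm Eucl}$, and*
- *a probability measure $\nu\ne\mu$, with $\nu\le2\mu$, such that $\nu-\mu$ has a smooth radial density,*

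*for which, with origin $o=0$,*
$$P^v_\#\mu=P^v_\#\nu\qquad\text{for all }v\in S_o .$$
*For a suitable $\mu$ with finite moments of all orders, the sectional curvature can also be taken in $[-\varepsilon,0)$.*

Taking for $\mu$ the standard Gaussian gives one manifold on which $\mathrm{GCHSW}_p$ fails to be a distance for every $p\ge1$. On it, the geodesic Cartan-Hadamard Radon transform of Bonet et al. (2025) is not injective on $L^1$. Moreover, the functional $\mathrm{GCHSW}_2^2(\cdot,\mu)$, which drives their gradient flows, has global minimizers other than $\mu$.

### 3.2 Compactly Supported and Discrete Measures

**Theorem 2.** *Let $\mathcal M$ be a Cartan-Hadamard manifold, and let $\mu,\nu\in\mathcal P_p(\mathcal M)$ satisfy $\mathrm{GCHSW}_p(\mu,\nu)=0$.*

1. *We have $\mu(\{x\})=\nu(\{x\})$ for all $x$. In particular, $\mu=\nu$ if $\mu$ is purely atomic.*
2. *If the metric is real-analytic and $\mu$ has compact support, then $\mu=\nu$. Moreover, for such a metric, $\mathrm{GCHSW}_p$ metrizes the weak convergence of probability measures on each closed ball.*

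The second statement covers all symmetric spaces of non-positive curvature. Examples are positive definite matrices with the affine-invariant metric, Siegel spaces and products of hyperbolic spaces. By Theorem 1, compact support cannot be replaced, over this class of analytic metrics, by domination by a positive continuous density, however fast it decays.

### 3.3 Related Works

**Injectivity Results.** On real hyperbolic space, half-spaces determine measures (Lyons, 2014), which gives the distance property there. Bertrand and Kloeckner (2016, Proposition 3.1) identify finitely supported measures on a Hadamard manifold from their projections on *all* geodesics. The first part of Theorem 2 uses only the geodesics through $o$, and recovers the atoms of any measure. Lehtonen (2016) treats the related ray transform on Cartan-Hadamard surfaces. In flat space, recent work concerns sharp comparisons with $W_p$ (Carlier et al., 2025; Zighem, 2026).

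**Analytic Radon Transforms.** The use of analytic microlocal analysis for support theorems goes back to Boman and Quinto (1987). The second part of Theorem 2 is an application of a theorem of Mazzucchelli et al. (2023). Our contribution there is to show that non-positive curvature forces its hypothesis at the point of the support farthest from $o$.

**Non-Injectivity.** Rotation-invariant Radon transforms reduce to Abel-Volterra equations (Cormack, 1963; Quinto, 1983), and we use this reduction. Non-injective *weighted* Radon transforms were built by Markoe and Quinto (1985), Boman (1993) and Goncharov and Novikov (2017). From the last two works we borrow the idea of assembling a kernel element from a sequence of thin shells. In these examples the weight is chosen freely. A push-forward has no weight to choose, so here the cancellation must come from a metric of non-positive curvature.

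## 4 Construction of the Counterexample

The results of this section are proved in Appendix C. Throughout, $n=d-1\ge6$ and $\alpha=n/2+1$.

### 4.1 Rotationally Symmetric Manifolds

For $\xi\in\mathbb R^d$, write $\rho=|\xi|=e^x$, and consider the metrics
$$g_m=m(\log\rho)^2\,\mathrm d\rho^2+\rho^2g_{S^n}.$$
We call $m$ *admissible* if $m(x)=M(e^{2x})$, where $M$ is real-analytic on $[0,\infty)$, $M(0)=1$, $M'<0$ and $\inf M>0$. Define
$$G(\theta)=\int_0^\theta\sin^{n-1}u\,\mathrm du,\qquad \kappa(z)=(e^{2z}-1)^{-1/2},$$
$$\Theta_m(y,x)=\int_y^xm(s)\kappa(s-y)\,\mathrm ds,\qquad T_mf(y)=\int_y^\infty G\big(\Theta_m(y,x)\big)f(x)\,\mathrm dx .$$

**Proposition 3.** *If $m$ is admissible, $g_m$ is a complete real-analytic metric of negative curvature on $\mathbb R^d$. Suppose that $f$ is smooth and integrable on $[0,\infty)$, and that $T_mf=0$ there. Then there is a smooth $\varphi$ on $[0,\infty)$, with $f(x)=e^{dx}\varphi(e^{2x})$ for $x\ge0$, such that $\sigma=\varphi(|\xi|^2)\,\mathrm d\xi$ satisfies $P^v_\#\sigma=0$ for all $v$.*

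The equation $T_mf=0$ propagates $f$ from large radii to small ones. We want this propagation to amplify $f$, so that $f$ decays outwards. To this end we let $m$ drop slightly across thin layers.

### 4.2 The Shape of a Layer

A *profile* is a smooth function $\beta$ that vanishes on $(-\infty,0]$ and is constant on $[1,\infty)$. For $\gamma>0$, let $J^\gamma f(y)=\Gamma(\gamma)^{-1}\int_y^\infty(x-y)^{\gamma-1}f(x)\,\mathrm dx$. Given a profile $\beta>-1$, set
$$B_\beta(Y,X)=\int_0^1\beta\big(Y+u^2(X-Y)\big)\,\mathrm du,\qquad S_\beta=J^{1/2}\big(\beta-\beta(1)\big).$$
By Lemma 8 below, there is a unique smooth $\Phi_\beta$, vanishing on $[1,\infty)$, with
$$\frac1{\Gamma(\alpha)}\int_Y^\infty(X-Y)^{\alpha-1}\big(1+B_\beta(Y,X)\big)^n\,\Phi_\beta(X)\,\mathrm dX=S_\beta(Y).\tag{1}$$
Finally, let
$$V_\beta(X)=\int_0^X(1+\beta(s))\,s\,\mathrm ds-\frac12\Big(\int_0^X(1+\beta(s))\,\mathrm ds\Big)^2,\qquad \Xi(\beta)=\int_0^1V_\beta\Phi_\beta .$$

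**Lemma 4.** *There are a non-increasing profile $\beta$ and $c>0$ such that $|\Xi(t\beta)|\ge ct^3$ for all small $t>0$.*

We fix this $\beta$.

### 4.3 Amplification Across the Layers

Let $L_*\in(0,1]$ be a small constant depending only on $n$, and let $k_0$ be large in terms of $n$ and $\varepsilon$. Take any sequence $b_k\to\infty$ with
$$b_{k_0}=0,\qquad k^{-2}\le b_{k+1}-b_k\le L_*\quad(k\ge k_0).\tag{2}$$
Set $w_k=e^{-L_*k}$, $\eta_k=k^{-2}/20$, $a_k=b_k+4\eta_k$, and
$$m_0(x)=\Big(1-\frac\varepsilon2\Big)\prod_{k>k_0}\Big(1+k^{-2}\beta\Big(\frac{x-b_k+w_k}{w_k}\Big)\Big).$$
The function $m_0$ is non-increasing, and it is locally constant outside the layers $[b_k-w_k,b_k]$. For large $k_0$ we have $m_0\ge1-3\varepsilon/4$.

Let $\mathcal F$ be the space of smooth real functions on $\mathbb R$ that vanish near $+\infty$. Let $\mathcal Q$ be the span of the functions $\theta$ and $e^{ij\theta}$, $|j|\le n-1$. This space is finite-dimensional and translation invariant. We give it a norm for which $G$ and $G'$ lie in the unit ball. For a measurable $m:\mathbb R\to[1/2,1]$ and $f\in\mathcal F$, define
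$$\ell_k(f)=\int_{b_k}^\infty G'\big(\Theta_m(b_k,x)\big)f(x)\,\mathrm dx,$$
$$\|f\|_k=\sup_{[b_k,a_k]}|f|+\sup_{Q,\zeta}\Big|\int_{a_k}^\infty Q\Big(\int_{a_k}^xm(s)\kappa(s-\zeta)\,\mathrm ds\Big)f(x)\,\mathrm dx\Big| .$$
Here $Q$ runs over the unit ball of $\mathcal Q$, and $\zeta$ over the half-plane $\operatorname{Re}\zeta\le b_k+3\eta_k$. This seminorm measures the outer part of $f$ only through its effect on smaller radii.

**Proposition 5.** *There are $C=C(n)$ and real numbers $A_k$, $k>k_0$, with $|A_k|\ge k^{-C}w_k^{(5-n)/2}$, such that the following holds whenever $m=m_0$ on $(-\infty,a_k]$. If $f\in\mathcal F$ and $T_mf=0$ on $[b_{k-1},b_k+\eta_k]$, then*

(a) $|\ell_{k-1}(f)-A_k\ell_k(f)|\le k^C|A_k|\,w_k^{1/2}\|f\|_k$,

(b) $\|f\|_{k-1}\le k^C|A_k|\big(|\ell_k(f)|+w_k^{1/2}\|f\|_k\big)$,

(c) $\sup_{[b_{k-1},b_k]}|f|\le w_k^{-C}\|f\|_k$.

*In addition,*

(d) *some $f\in\mathcal F$ vanishes on $[a_k,\infty)$, solves $T_mf=0$ on $(-\infty,b_k+2\eta_k]$, and satisfies $0<\|f\|_k\le k^C|\ell_k(f)|$.*

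The exponent has a simple origin. Inside a layer of width $w$, the solution has size $w^{-(n+1)/2}\ell_k(f)$. Its effect on smaller radii carries a further factor $w^3$. The net gain $w^{(5-n)/2}$ is large precisely when $d\ge7$.

To reach analytic metrics, we need these estimates to be stable.

**Proposition 6.** *For each $k>k_0$, there is an open neighbourhood $\mathcal U_k$ of $m_0$ in $C^\infty[b_{k-1},a_k]$ with the following property. For every smooth $m:\mathbb R\to[1/2,1]$ whose restriction lies in $\mathcal U_k$, statements (a)–(d) hold with $C+1$ in place of $C$, provided that in (a)–(c) we assume $T_mf=0$ on $[b_{k-1},b_k+2\eta_k]$.*

Chaining the layers produces a kernel element.

**Proposition 7.** *There are an admissible $m\ge1-\varepsilon$, with $|m'-m_0'|\le1$ on $[0,\infty)$, and a smooth function $f\not\equiv0$ on $[0,\infty)$, such that $T_mf=0$ on $[0,\infty)$ and*
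$$\sup_{[b_{k-1},b_k]}|f|=O\big(e^{-L_*k^2/10}\big).$$

## 5 Future Works and Discussions

The geodesic discrepancy is not a distance in general. It is one on empirical measures, and on bounded subsets of the analytic manifolds used in applications.

Our construction gives no gain when $d\le6$. We do not settle these dimensions, and we do not claim that $7$ is the true threshold. We also do not know whether analyticity can be removed from the second part of Theorem 2, or whether compact support can be removed on symmetric spaces of higher rank. Horospherical projections are not addressed here.

## Appendix A. Useful Lemmas

The function $\kappa(z)=e^{-z}(1-e^{-2z})^{-1/2}$ is holomorphic for $\operatorname{Re}z>0$. It satisfies
$$|\kappa(z)|\le\kappa(\operatorname{Re}z)\le(2\operatorname{Re}z)^{-1/2},\qquad \int_0^z\kappa=\arccos e^{-z}<\frac\pi2\quad(z>0).\tag{3}$$
The substitution $s=y+u^2(x-y)$ gives
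$$\Theta_m(y,x)=(x-y)^{1/2}\int_0^12m(s)(s-y)^{1/2}\kappa(s-y)\,\mathrm du.\tag{4}$$
Here $z^{1/2}\kappa(z)$ is smooth and equals $2^{-1/2}$ at $0$. Also, $G(\theta)/\theta^n$ is even, entire, and equals $1/n$ at $0$. Hence, where $m$ is smooth, the kernel of $T_m$ has the form required in the next lemma, with $\gamma=\alpha$. Note that $\lceil\alpha\rceil\le n$.

**Lemma 8.** *Let $\gamma>0$ and $N=\lceil\gamma\rceil$. Let $q$ be smooth on $\{a\le y\le x\le b\}$, with $q(x,x)\ne0$. Set $Uf(y)=\int_y^b(x-y)^{\gamma-1}q(y,x)f(x)\,\mathrm dx$, and let $a<b'<b$.*

1. *$U$ is a bijection of the space of smooth functions on $[a,b]$ that vanish on $[b',b]$. On this space, $\|f\|_{C^j}\le C\|Uf\|_{C^{j+N}}$.*
2. *For every smooth $f$ and $0<\eta<\min(1,b-b')$,*
$$\|f\|_{C^j[a,b']}\le C\eta^{-j-N}\Big(\|Uf\|_{C^{j+N}[a,b'+\eta]}+\sup_{[b',b]}|f|\Big).$$

*The constant depends only on $\gamma$, $j$, and upper bounds for $b-a$, $1/|q(x,x)|$ and finitely many derivatives of $q$.*

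*Proof.* Extend functions by zero beyond $b$. Let $J^0$ be the identity and $J^{-\gamma}=(-\partial)^NJ^{N-\gamma}$. By Fubini's theorem, $J^{N-\gamma}U$ has kernel $(x-y)^{N-1}$ times a smooth function. Differentiating gives
$$J^{-\gamma}Uf(y)=\Gamma(\gamma)q(y,y)f(y)+\int_y^bq_1(y,x)f(x)\,\mathrm dx,$$
with $q_1$ smooth. This equation of the second kind is solved by its Neumann series. The derivatives of its solution are bounded by differentiating the equation. Since $J^{-\gamma}$ is a bijection of the space in the first claim, that claim follows.

For the second claim, split $Uf$ with a cutoff equal to $1$ up to $b'+\eta/2$ and to $0$ beyond $b'+\eta$. This bounds $\|J^{-\gamma}Uf\|_{C^j[a,b']}$ by the stated right-hand side. We conclude by solving the same equation on $[a,b']$. ∎

In the next lemma, functions of $z$ are extended by zero to $z<0$.

**Lemma 9.** *Let $\bar m\in[1/2,1]$ and $\theta(z)=\bar m\arccos e^{-z}$. There is a distribution $E$ of order at most $n$, supported in $[0,\infty)$, with $E*G(\theta)=\delta_0$ and $|E^{(j)}(z)|\le C_jz^{-\alpha-1-j}$ on $(0,3]$. As $z\to0^+$,*
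$$E*G'(\theta)\,(z)=-c_1z^{-3/2}(1+O(z)),\tag{5}$$
$$\Lambda(z):=\Big[G''(\theta)\kappa'-E*G'(\theta)*\big(G'(\theta)\kappa'\big)\Big](z)=-c_2z^{(n-5)/2}(1+O(z)).\tag{6}$$
*All bounds are uniform in $\bar m$, and $c_1,c_2$ lie between two positive constants depending on $n$.*

*Proof.* The distributions $e_\gamma=z_+^{\gamma-1}/\Gamma(\gamma)$, $\gamma\in\mathbb R$, form a convolution group. As in Lemma 8, $e_{-\alpha}*G(\theta)$ is the sum of $c_0\delta_0$ and a function smooth on $[0,\infty)$, where
$$c_0=\Gamma(\alpha)(\sqrt2\,\bar m)^n/n.$$
Its convolution inverse is $c_0^{-1}\delta_0+r$, with $r$ smooth on $[0,\infty)$. Take $E=e_{-\alpha}*(c_0^{-1}\delta_0+r)$.

For $\gamma>0$ and $\phi$ smooth, it follows that
$$E*(\phi e_\gamma)=c_0^{-1}\phi(0)e_{\gamma-\alpha}+O(z^{\gamma-\alpha})\qquad(z\to0^+).$$
The functions $G'(\theta)$ and $G'(\theta)\kappa'$ have the form $\phi e_\gamma$, with $\gamma=(n+1)/2$ and $\gamma=(n-2)/2$ respectively. Their convolution has this form too. This gives (5), since $\Gamma(-1/2)<0$. As $\kappa'(z)\sim-(2z)^{-3/2}$, it also gives (6) with
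$$c_2=\frac{(\sqrt2\,\bar m)^{n-2}}{2^{3/2}}\left[n-1-n\,\frac{\Gamma(\frac{n+1}2)\Gamma(\frac{n-2}2)}{\Gamma(\frac{n+2}2)\Gamma(\frac{n-3}2)}\right]=\frac{(\sqrt2\,\bar m)^{n-2}}{2^{3/2}}\cdot\frac{n-1}{n-2}.\qquad∎$$

We choose $L_*$ so that $|\Lambda(z)|\ge\frac12c_2z^{(n-5)/2}$ on $(0,L_*]$, for all $\bar m$.

**Lemma 10.** *On a Cartan-Hadamard manifold, $(x,v)\mapsto P^v(x)$ is smooth, it is analytic if the metric is, and $\mathrm d_xP^v\ne0$. Let $t>0$, $v\in S_o$ and $x_0=\exp_o(tv)$. Then the map $x\mapsto(P^v(x),\mathrm d_vP^v(x))$ takes the value $(t,0)$ exactly at $x_0$, and is an immersion there.*

*Proof.* Let $y=\exp_o(tv)$ and
$$W(x,t,v)=\langle\log_yx,\partial_ty\rangle=-\tfrac12\partial_t\,d_{\mathcal M}(x,y)^2.$$
Hessian comparison gives $\partial_tW\le-1$, and $P^v(x)$ is the unique zero of $W$ in $t$. Since $\log_y$ is a diffeomorphism, $\mathrm d_xW\neq0$. The implicit function theorem gives the first claims.

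Now let $t>0$ and $r=d_{\mathcal M}(o,\cdot)$, so that $\partial_ty=\nabla r(y)$. Suppose $P^v(x)=t$. Then $u=\log_{x_0}x$ is tangent to the sphere $\{r=t\}$. It is therefore the variation of $y$ produced by some $\dot v\in T_vS_o$, with $|\dot v|\le C|u|$. The covariant derivative of $y\mapsto\log_yx$ in the direction $u$ is $-u$. Hence
$$\mathrm d_vW(\dot v)=-\langle u,\nabla r\rangle+\operatorname{Hess}r(u,u)\ge|u|^2/t .$$
Thus $\mathrm d_vP^v(x)\ne0$ if $x\ne x_0$. Moreover, $|\mathrm d_vP^v(x)|\ge c\,d_{\mathcal M}(x,x_0)$ for $x$ near $x_0$ in the hypersurface $\{P^v=t\}$.

Finally, $\mathrm d_vP^v(x_0)=0$, because $v$ maximizes $v'\mapsto P^{v'}(x_0)$. The linear lower bound and $\mathrm d_xP^v\ne0$ give the immersion property. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Theorem 1

Let $\Upsilon$ be the density of $\mu$. In (2), take $b_{k+1}-b_k=k^{-2}$, except on an infinite set of indices where the gap is $L_*$. If this set is sparse enough, then $\min\{\Upsilon(\xi):|\xi|\le e^{b_k}\}\ge ce^{-k}$ for all $k$ and some $c>0$.

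Propositions 7 and 3 give a metric $g=g_m$ as required. They also give a nonzero $\sigma=\varphi(|\xi|^2)\,\mathrm d\xi$ whose projections all vanish, with $|\varphi(|\xi|^2)|\le C\Upsilon(\xi)$. In particular $\sigma$ has mass zero. Then $\nu=\mu+\sigma/C$ has the stated properties.

For the last assertion, take $b_k=L_*(k-k_0)$ instead. Then $\varphi$ decays faster than any power, and we let $\Upsilon$ be proportional to $(\varphi(|\xi|^2)^2+e^{-|\xi|^2})^{1/2}$. On the $k$-th layer, $|m_0'|=O(1/w_k)=O(e^x)$. By (7) below, the curvature is bounded. Replacing $m(x)$ by $m(x-R)$, and dilating the measures by $e^R$, multiplies the curvature by $e^{-2R}$ and preserves the other properties. ∎

### B.2 Proof of Theorem 2

*Atoms.* Let $x_0=\exp_o(tv_0)$ with $t>0$, and let $x\ne x_0$. By Lemma 10, the function $v\mapsto P^v(x)-P^v(x_0)$ has a nonzero value or a nonzero differential at $v_0$. Its zero set thus has density zero at $v_0$. For $x_0=o$ the same holds at any $v_0$, since the zero set is then an equator. Fubini's theorem and dominated convergence give
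$$\mu(\{x_0\})=\lim_{s\to0}\frac1{\lambda_o(B(v_0,s))}\int_{B(v_0,s)}P^v_\#\mu\big(\{P^v(x_0)\}\big)\,\mathrm d\lambda_o(v).$$
The same formula holds for $\nu$, which proves the first statement.

*Compact support.* We use the following special case of Mazzucchelli et al. (2023, Theorem 1.3; see also their Section 1.3.3).

> Let $\phi(x,v)$ be real-analytic on $\mathcal M\times S^{d-1}$, with $\mathrm d_x\phi\ne0$. Let $\sigma$ be a compactly supported signed measure with $\phi(\cdot,v)_\#\sigma=0$ for all $v$. Suppose that $x\mapsto(\phi,\mathrm d_v\phi)(x,v_0)$ is an immersion at $x_0$, and takes its value at $x_0$ at no other point. Suppose that, near $x_0$, $\sigma$ vanishes on one side of a $C^2$ hypersurface through $x_0$ with conormal $\mathrm d_x\phi(x_0,v_0)$. Then $\sigma=0$ near $x_0$.

Let $\mu$ be supported in the closed ball of radius $R$ about $o$. If $\exp_o(tv)\in\operatorname{supp}\nu$, then $t\in\operatorname{supp}P^v_\#\nu\subset[-R,R]$. So $\sigma=\mu-\nu$ has compact support.

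Suppose $\sigma\ne0$, and let $x_0=\exp_o(tv_0)$, $t\geq 0$, be a point of its support farthest from $o$. As $\sigma$ has mass zero, $t>0$. The sphere of radius $t$ is tangent to $\{P^{v_0}=t\}$ at $x_0$, and $\sigma$ vanishes outside it. By Lemma 10, the quoted theorem applies to $\phi=P^v(x)$. So $\sigma=0$ near $x_0$, a contradiction.

Finally, the probability measures on a closed ball form a compact space for $W_p$, and $\mathrm{GCHSW}_p\le W_p$ is a distance on it. The two distances therefore define the same topology. ∎

## Appendix C. Proofs of Section 4

### C.1 Proof of Proposition 3

The formula $g_m=|\mathrm d\xi|^2+\rho^{-2}(M(\rho^2)^2-1)\langle\xi,\mathrm d\xi\rangle^2$ shows that $g_m$ is analytic. It is complete because $\inf M>0$. Every sectional curvature of this warped product lies between the radial and the tangential curvature,
$$\frac{2M'}{M^3}=\frac{m'}{m^3}\,e^{-2x}\qquad\text{and}\qquad\frac{1-M^{-2}}{\rho^2}.\tag{7}$$
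Both are negative, and both tend to $2M'(0)<0$ at the origin.

Let $t>0$ and write $\exp_o(tv)=cv$. A geodesic leaving $cv$ orthogonally to the ray stays in a plane containing $v$. By Clairaut's relation, when it reaches radius $\rho$, its position makes with $v$ the angle
$$\Theta=\int_c^\rho\frac{c\,M(u^2)\,\mathrm du}{u\sqrt{u^2-c^2}}=\Theta_m(\log c,\log\rho)<\frac\pi2.$$
Thus $\{P^v>t\}=\{\xi:\rho>c,\ \angle(\xi,v)<\Theta\}$, and its $\sigma$-mass is $|S^{n-1}|$ times
$$F(c)=\int_c^\infty G(\Theta)\,\varphi(\rho^2)\rho^n\,\mathrm d\rho .$$

Define $\varphi$ on $[1,\infty)$ from $f$, and extend it smoothly to $[0,\infty)$. Then $F(c)=T_mf(\log c)=0$ for $c\ge1$. It remains to correct $\varphi$ on $[0,1]$.

Write $M(s)=1+sq(s)$ and $h=\sqrt{\rho^2-c^2}$. Then
$$\Theta=\arccos(c/\rho)+ch\int_0^1q(c^2+u^2h^2)\,\mathrm du .$$
Consequently $\rho h^{-1}\sin\Theta$ and $-h\,\partial_c\Theta$ are smooth functions of $(c^2,\rho^2)$, and both equal $M$ on the diagonal. Therefore
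$$-2F'(c)=\int_{c^2}^\infty(s-c^2)^{n/2-1}q_2(c^2,s)\,\varphi(s)\,\mathrm ds,$$
with $q_2$ smooth and $q_2(s,s)=M(s)^n$.

This integral is a smooth function of $c^2\in[0,2]$. Indeed, for $\rho\ge2$ we have $\Theta=\pi/2-c\,\omega(c^2,\rho)$, where each derivative of $\omega$ in $c^2$ is bounded uniformly in $\rho$. By Lemma 8(1), we can add to $\varphi$ a smooth function vanishing on $[1,\infty)$ so that $F'\equiv0$. Then $F\equiv0$.

Since $P^{-v}=-P^v$ and $\{P^v=0\}$ is a null set, we conclude that $P^v_\#\sigma=0$. ∎

### C.2 Proof of Lemma 4

For any profile $\beta$, expanding (1) and using Lemma 8 gives $\Phi_{t\beta}=t\Phi_1+t^2\Phi_2+O(t^3)$ on $[0,1]$. Here
$$\Phi_1=J^{-\alpha}S_\beta,\qquad J^\alpha\Phi_2(Y)=-\frac n{\Gamma(\alpha)}\int_Y^\infty(X-Y)^{\alpha-1}B_\beta(Y,X)\Phi_1(X)\,\mathrm dX .$$
Hence $\Xi(t\beta)=t^2\Xi_2(\beta)+t^3\Xi_3(\beta)+O(t^4)$, where $\Xi_i$ is a homogeneous polynomial of degree $i$ on the space of profiles.

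It suffices to show that $\Xi_2$ or $\Xi_3$ is nonzero at $\beta=h''$ for some $h\in C_c^\infty(0,1)$. Indeed, take a profile $\beta_0$ with $\beta_0'<0$ on $(0,1)$. Then $\beta_0+sh''$ is non-increasing for small $s$, and $s\mapsto\Xi_i(\beta_0+sh'')$ is a nonzero polynomial.

For $\beta=h''$ we have $V_{t\beta}=-th-\frac12t^2(h')^2$. So
$$\Xi_2=-\int h\Phi_1,\qquad \Xi_3=-\int\Big(h\Phi_2+\frac12(h')^2\Phi_1\Big).$$
The function $\Phi_1$ is obtained from $h$ by the Fourier multiplier $(-i\omega)^{(n+5)/2}$. Thus
$$\Xi_2=-\frac1{2\pi}\cos\frac{\pi(n+5)}4\int|\omega|^{(n+5)/2}|\hat h(\omega)|^2\,\mathrm d\omega ,$$
which settles the case $n\not\equiv1\pmod4$.

There remains the case $n=2j+1$, with $j\ge4$ even. Write $h$ as a superposition of exponentials $e^{-\lambda X}$ with $\operatorname{Re}\lambda=1$, on which $J^\gamma$ acts as multiplication by $\lambda^{-\gamma}$. As operators acting on $\beta$, $\Phi_1$ has symbol $\lambda^{j+1}$, and $\Phi_2$ has the bilinear symbol
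$$-n(\lambda_1+\lambda_2)^{j+3/2}\lambda_1^{j+1}\int_0^1\frac{\mathrm du}{(\lambda_1+\lambda_2u^2)^{j+3/2}}=-n(\lambda_1+\lambda_2)\int_0^1(\lambda_1+\lambda_2-\lambda_2s^2)^j\,\mathrm ds .$$
For positive $\lambda_i$, this identity is the substitution $s^2=u^2(\lambda_1+\lambda_2)/(\lambda_1+\lambda_2u^2)$. It extends by analyticity.

Both symbols are polynomials. So $-\Xi_3$ is the integral of a cubic differential expression in $h$ with constant coefficients. On the plane $\lambda_1+\lambda_2+\lambda_3=0$, its symbol is
$$\lambda_1\lambda_2\lambda_3\Big[n\lambda_1\lambda_2\int_0^1(\lambda_3+\lambda_2s^2)^j\,\mathrm ds+\frac12\lambda_1^{j+2}\Big].$$

Suppose that $\Xi_3$ vanished for all $h$. Polarize it, and evaluate it at the three functions $\chi(X)e^{-R\lambda_iX}$, where $\chi\ge0$ is a bump and $R\to\infty$. The leading term in $R$ shows that the sum of the symbol over the permutations of $(\lambda_1,\lambda_2,\lambda_3)$ vanishes on this plane.

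At $(1,1,-2)$, however, half the sum of the bracket over permutations is
$$u_j-2v_j-2n\int_0^1(1-2s^2)^j\,\mathrm ds+1+2^{j+1},\tag{8}$$
where $u_j=(2j+1)\int_0^1(2-s^2)^j\,\mathrm ds$ and $v_j=(2j+1)\int_0^1(1+s^2)^j\,\mathrm ds$. Integration by parts gives
$$u_j=1+\frac{4j}{2j-1}u_{j-1},\qquad v_j=2^j+\frac{2j}{2j-1}v_{j-1}.$$
From $u_3=177/5$ and $v_2=28/3$, induction yields $u_j\ge4\cdot2^j$ and $v_j\le\frac52\cdot2^j$ for $j\ge3$. The integral in (8) is at most $\int_0^1(1-2s^2)^2\,\mathrm ds=7/15<1/2$. So (8) is at least $2^j-2j>0$, a contradiction. ∎

### C.3 Proof of Proposition 5

Write $w=w_k$, $\eta=\eta_k$, $T=T_m$ and $K(y,x)=G(\Theta_m(y,x))$, with $K=0$ for $y>x$. Write $B,S,\Phi,V,\Xi$ for the objects attached to the profile $k^{-2}\beta$. **In this proof, the constants in $O(\cdot)$ may be as large as $k^C$, with $C=C(n)$.**

Translate the variable so that the layer is $[0,w]$. Then $b_k=w$, $a_k=a:=w+4\eta$ and $b_{k-1}=-L$. We have $k^{-2}/2\le L\le L_*$ and $a_{k-1}\le-L/2$. On $[-L,a]$,
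$$m(x)=m_-\big(1+k^{-2}\beta(x/w)\big)$$
for a constant $m_-$. Let $m_+=m(w)$. We use $\theta,E,\Lambda,c_0$ from Lemma 9 with $\bar m=m_-$. For (a)–(c), we may assume $\|f\|_k\le1$ by homogeneity.

**Step 1: outside the layer.** The function
$$H_\infty(\vartheta,y)=\int_a^\infty G\Big(\vartheta+\int_a^xm(s)\kappa(s-y)\,\mathrm ds\Big)f(x)\,\mathrm dx$$
is holomorphic and $O(1)$ for $|\vartheta|<10$ and $\operatorname{Re}y<w+3\eta$. By Cauchy's estimates, its derivatives of any fixed order are $O(1)$ for $|\vartheta|\le9$ and $y\le w+2\eta$. The equation $Tf=0$ reads
$$\int_y^aK(y,x)f(x)\,\mathrm dx=-H_\infty\big(\Theta_m(y,a),y\big).\tag{9}$$
Lemma 8(2) on $[w,a]$, where $m$ is constant, gives $\|f\|_{C^n[w,w+\eta/2]}=O(1)$.

**Step 2: inside the layer.** Set $c_*=-\sqrt{\pi/2}\,m_-/c_0$. We claim that
$$f(wX)=w^{-(n+1)/2}\big(c_*\ell_k(f)\Phi(X)+O(w^{1/2})\big),\qquad -2\le X\le1.\tag{10}$$
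Let $\chi$ be a fixed smooth function, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Put $f_0=\chi(x/w)f$ and $f_1=f-f_0$. By (4),
$$Tf_0(wY)=\frac{c_0w^\alpha}{\Gamma(\alpha)}\int_Y^4(X-Y)^{\alpha-1}\big((1+B(Y,X))^n+O(w)\big)f_0(wX)\,\mathrm dX\tag{11}$$
for $-2\le Y\le4$. The error in the kernel is $O(w)$ in every fixed $C^j$ norm. By Step 1, $Tf_0(wY)=O(w^\alpha)$ in $C^n[1,4]$.

For $y=wY$ with $-2\le Y\le1$, we use $Tf_0=-Tf_1$. Let $\theta_+(z)=m_+\arccos e^{-z}$. Then $Tf_1(y)=H(\Delta(y),y)$, where
$$\Delta(y)=\int_y^w(m(s)-m_+)\kappa(s-y)\,\mathrm ds,$$
$$H(\vartheta,y)=\int_{2w}^aG\big(\vartheta+\theta_+(x-y)\big)f_1(x)\,\mathrm dx+H_\infty\big(\vartheta+\theta_+(a-y),y\big).$$
By rescaling, $\Delta(wY)=\sqrt{\pi w/2}\,m_-S(Y)+O(w^{3/2})$ in $C^n[-2,1]$.

For $j\ge1$ and $2w\le x\le a$, we have
$$|\partial_Y^j\theta_+(x-wY)|\le C_jw^jx^{1/2-j}\le C_jwx^{-1/2}.$$
As $x^{-1/2}$ is integrable, $\partial_\vartheta^i\partial_Y^j[H(\vartheta,wY)]$ is $O(w)$ for $j\ge1$, and $O(1)$ for $j=0$. Moreover,
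$$H(0,w)=-Tf_0(w)=O(w),\qquad\partial_\vartheta H(0,w)=\ell_k(f)+O(w).$$
Taylor's formula in $\vartheta$ now gives
$$Tf_0(wY)=-\sqrt{\pi w/2}\;m_-\,\ell_k(f)\,S(Y)+O(w)$$
in $C^n[-2,1]$. Since $S=0$ on $[1,4]$ and both functions are smooth, this holds in $C^n[-2,4]$.

Compare (11) with (1), and apply Lemma 8(1) to $w^{(n+1)/2}f_0(w\,\cdot)-c_*\ell_k(f)\Phi$. This proves (10).

**Step 3: proof of (c).** By (3), Step 1 and (10), the function $y\mapsto\int_0^\infty K(y,x)f(x)\,\mathrm dx$ extends from $[-L,0)$ to a holomorphic function on $\operatorname{Re}y<0$. The extension is bounded by a fixed power of $1/w$, and so are its first $n$ derivatives on $y\le-w$.

Apply Lemma 8(2) on $[-L,0]$, where $m$ is constant, with $b'=-2w$ and gap $w$. Together with (10), this gives (c).

**Step 4: a duality formula.** Both $\ell_{k-1}(f)$ and the quantities defining $\|f\|_{k-1}$ have the form $\langle\tau,f\rangle$, where
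$$\tau=\delta_{a'}\qquad\text{or}\qquad\tau(x)=\mathbb 1_{\{x>a'\}}\,Q\Big(\int_{a'}^xm(s)\kappa(s-\zeta)\,\mathrm ds\Big).$$
Here $a'\in[-L,-L/2]$, $\operatorname{Re}\zeta\le a'$ and $\|Q\|\le1$. For $\ell_{k-1}$, take $a'=\zeta=-L$ and $Q=G'$.

Let $\tau_-$ be defined like $\tau$, with the constant $m_-$ in place of $m$. Then $\tau_-=\tau$ on $x<0$. By Lemma 9, $E*\tau_-$ is supported in $[-L,\infty)$, has order at most $n$, and is a function of size $O(1)$ on $[-L/3,1]$. Let $D$ be its truncation to $y\le w$. Then
$$|\langle D,\psi\rangle|=O\Big(\|\psi\|_{C^n[-L,-L/4]}+\sup_{[-L,w]}|\psi|\Big),\tag{12}$$
and $G(\theta)*D=\tau_-$ on $x\le w$.

Pair $D$ with $Tf$, which vanishes on $[-L,w]$. For $-L\le y<x<0$ we have $K(y,x)=G(\theta(x-y))$, so we obtain
$$\langle\tau,f\rangle=\int_0^\infty u(x)f(x)\,\mathrm dx,\qquad u(x)=\tau(x)-\langle D,K(\cdot,x)\rangle.\tag{13}$$
To justify this, split $f$ smoothly into a part supported in $x<0$ and a part supported in $x>-L/8$. The convolution identity applies to the first part. Fubini's theorem applies to the second, by (12).

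The region $x>w$ contributes $O(1)$ to (13). Indeed, $\int_w^\infty\tau f=O(1)$ by (3) and the definition of $\|f\|_k$. Likewise $\int_w^\infty K(y,x)f(x)\,\mathrm dx$ is $O(1)$ on $[-L,w]$, and so is its holomorphic extension to $\operatorname{Re}y<0$. Cauchy's estimates and (12) then apply.

**Step 5: the contribution of the layer.** For $x=wX\in[0,w]$, let $\tilde x=m_-^{-1}\int_0^xm\in[0,w]$. Expand $\kappa(s-y)$ at $s=0$. The constant terms cancel by the choice of $\tilde x$. Hence, for $\operatorname{Re}y<0$,
$$\int_0^xm(s)\kappa(s-y)\,\mathrm ds-m_-\int_0^{\tilde x}\kappa(s-y)\,\mathrm ds=m_-w^2V(X)\kappa'(-y)+O\big(w^3|\operatorname{Re}y|^{-5/2}\big).\tag{14}$$
We deduce that
$$K(y,x)-G\big(\theta(\tilde x-y)\big)=m_-w^2V(X)\,\big(G'(\theta)\kappa'\big)(-y)+O(w^3)\tag{15}$$
in the norm on the right of (12). There are three points to check.

- For $-L\le y\le-w$, all the angles involved are $O(|y|^{1/2})$, and $\theta(\tilde x-y)-\theta(-y)=O(w|y|^{-1/2})$. Also $G'(\vartheta)=O(\vartheta^{n-1})$ and $G''(\vartheta)=O(\vartheta^{n-2})$. So the error is $O(w^3|y|^{(n-6)/2})=O(w^3)$.
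- For $|y|\le w$, each term is $O(w^{n/2})=O(w^3)$.
- The holomorphic extension of the error is $O(w^3)$ on $\operatorname{Re}y\le-L/8$, by (14). Cauchy's estimates give the $C^n$ bound.

By (14) at $y=\zeta$, the difference $\tau(x)-\tau_-(\tilde x)$ equals $m_-w^2V(X)$ times an $O(1)$ constant, up to $O(w^3)$. This constant is zero for $\tau=\delta_{a'}$. For $\ell_{k-1}$ it is $G''(\theta(L))\kappa'(L)$. Since $\tau_-(\tilde x)=\langle D,G(\theta(\tilde x-\cdot))\rangle$, we get from (15)
$$u(wX)=m_-w^2V(X)\Lambda_\tau+O(w^3),\qquad \Lambda_\tau=O(1).$$
For $\ell_{k-1}$, the constant $\Lambda_\tau$ is exactly $\Lambda(L)$, as defined in (6).

Insert this expansion and (10) in (13). As $n\ge6$, the $O(1)$ term from Step 4 is absorbed, and
$$\langle\tau,f\rangle=w^{(5-n)/2}\Big(c_*m_-\,\Xi\,\Lambda_\tau\,\ell_k(f)+O(w^{1/2})\Big).$$
Set $A_k=c_*m_-\,\Xi\,\Lambda(L)\,w^{(5-n)/2}$. Lemma 4 and the choice of $L_*$ give $|A_k|\ge k^{-C}w^{(5-n)/2}$. Statements (a) and (b) follow.

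**Step 6: proof of (d).** Let $\psi\ge0$ be smooth, of integral one, supported in $(w+2\eta,w+3\eta)$, with $\|\psi\|_{C^n}=O(1)$. Lemma 8(1), applied on growing intervals, gives $f\in\mathcal F$ with $Tf=\psi$ and $f=0$ beyond $w+3\eta$. The same lemma on $[w,a]$ gives $\|f\|_k=O(1)$.

Now use Lemma 9 with $\bar m=m_+$. It gives
$$\ell_k(f)=\int\big(E*G'(\theta)\big)(y-w)\,\psi(y)\,\mathrm dy.$$
By (5), $|\ell_k(f)|\ge1$ for large $k$. ∎

### C.4 Proof of Proposition 6

Fix $k$ and let $I=[b_{k-1},a_k]$. Below, $o(1)$ refers to the limit $m\to m_0$ in $C^\infty(I)$, and is uniform in $f$ and in the values of $m$ outside $I$.

Let $\|f\|_k\le1$ and $T_mf=0$ on $[b_{k-1},b_k+2\eta_k]$. By (9) and Lemma 8(2), $f$ is bounded in $C^n[b_{k-1},b_k+3\eta_k/2]$, and hence on $I$. These bounds are uniform for $m$ near $m_0$.

Let $\hat m$ equal $m_0$ on $(-\infty,a_k]$ and $m$ beyond. The bounds on $f$ and $H_\infty$ give
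$$T_{\hat m}f=(T_{\hat m}-T_m)f=o(1)\qquad\text{in }C^n[b_{k-1},b_k+4\eta_k/3].$$
Let $\chi$ be smooth, equal to $1$ up to $b_k+\eta_k$ and to $0$ beyond $b_k+4\eta_k/3$. Lemma 8(1) gives $e\in\mathcal F$, vanishing beyond the latter point, with $T_{\hat m}e=\chi T_{\hat m}f$ and $\sup_I|e|=o(1)$. Proposition 5 applies to the pair $(\hat m,f-e)$.

Passing from $(\hat m,f-e)$ to $(m,f)$ changes each quantity in (a)–(c) by $o(1)$. For the integrals over $I$, this holds because $f$ is bounded there. For those over $x>a_k$, the change only translates the function $Q\in\mathcal Q$ by $o(1)$. Increasing $C$ by one absorbs these errors.

Finally, the solution of $T_mf=\psi$ in Step 6 depends continuously on $m$, which gives (d). ∎

### C.5 Proof of Proposition 7

*Choice of $m$.* We may assume that each $\mathcal U_k$ is convex, and that its elements satisfy $1-\varepsilon<m<1$ and $|m'-m_0'|<1$.

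For $j>k_0$, let $\psi_j$ be smooth, zero on $[b_j,\infty)$, with negative derivative on $(-\infty,b_j)$. If the numbers $t_j>0$ are small enough, then $m_1=m_0+\sum_jt_j\psi_j$ is smooth and lies in every $\mathcal U_k$. Indeed, each $t_j$ is subject to only finitely many constraints. Also $m_1'<0$ on $[0,\infty)$.

Since $m_1(0)<1$, there is a smooth $M_1(s)=1+sq_1(s)$ on $\mathbb R$, with $M_1'<0$ and $M_1(e^{2x})=m_1(x)$ for $x\ge0$.

We now use the approximation theorem of Whitney (1934, Lemma 6). It states that a smooth function on $\mathbb R$ can be approximated by a real-analytic one, with a prescribed accuracy and a prescribed number of derivatives on each of a locally finite family of compact intervals. Approximating $q_1$ by such a function $q$, and setting $M(s)=1+sq(s)$, gives an admissible $m$ lying in every $\mathcal U_k$.

*An invariant cone.* Let $C$ now denote the constant of Proposition 6. For $N>k_0$, let $f_N$ be given by (d) at $k=N$. We claim that, for $k_0\le k\le N$,
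$$\ell_k(f_N)\ne0\qquad\text{and}\qquad\|f_N\|_k\le w_k^{-1/4}|\ell_k(f_N)|.\tag{16}$$
Since $k_0$ is large, this holds at $k=N$. If it holds at some $k>k_0$, then (a) and (b) give
$$|\ell_{k-1}(f_N)|\ge\tfrac12|A_k|\,|\ell_k(f_N)|\ge w_k^{-1/4}|\ell_k(f_N)|,$$
$$\|f_N\|_{k-1}\le2k^C|A_k|\,|\ell_k(f_N)|\le4k^C|\ell_{k-1}(f_N)|.$$
So (16) holds at $k-1$.

Normalize $f_N$ so that $\ell_{k_0}(f_N)=1$. Then $|\ell_k(f_N)|\le\prod_{k_0<j\le k}w_j^{1/4}$ for $k\le N$. By (c),
$$\sup_{[b_{k-1},b_k]}|f_N|\le w_k^{-C-1}\prod_{k_0<j\le k}w_j^{1/4}=O\big(e^{-L_*k^2/10}\big),\tag{17}$$
uniformly in $N$. This bound also holds for $k>N$, by (16) and because $f_N$ vanishes beyond $a_N$.

*The limit.* We have $T_mf_N=0$ on $[0,b_N]$, and $b_N\to\infty$. By (17) and Lemma 8(2), the sequence $(f_N)$ is bounded in every $C^j$ norm on every compact subinterval of $[0,\infty)$. A subsequence converges to a smooth $f$ satisfying (17).

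Dominated convergence gives $T_mf=0$ on $[0,\infty)$ and $\ell_{k_0}(f)=1$. In particular, $f\not\equiv0$. ∎

## References

J. Bertrand and B. Kloeckner. A geometric study of Wasserstein spaces: isometric rigidity in negative curvature. *Int. Math. Res. Not.*, 2016. arXiv:1404.1734.

J. Boman. An example of non-uniqueness for a generalized Radon transform. *J. Anal. Math.*, 61, 1993.

J. Boman and E. T. Quinto. Support theorems for real-analytic Radon transforms. *Duke Math. J.*, 55, 1987.

C. Bonet, L. Drumetz, and N. Courty. Sliced-Wasserstein distances and flows on Cartan-Hadamard manifolds. *J. Mach. Learn. Res.*, 26(32):1–76, 2025. arXiv:2403.06560.

G. Carlier, A. Figalli, Q. Mérigot, and Y. Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint, 2025.

A. M. Cormack. Representation of a function by its line integrals, with some radiological applications. *J. Appl. Phys.*, 34, 1963.

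H. Cramér and H. Wold. Some theorems on distribution functions. *J. London Math. Soc.*, 11, 1936.

F. Goncharov and R. Novikov. An example of non-uniqueness for Radon transforms with continuous positive rotation invariant weights. arXiv:1709.09954, 2017.

J. Lehtonen. The geodesic ray transform on two-dimensional Cartan-Hadamard manifolds. arXiv:1612.04800, 2016.

R. Lyons. Hyperbolic space has strong negative type. *Illinois J. Math.*, 58, 2014.

A. Markoe and E. T. Quinto. An elementary proof of local invertibility for generalized and attenuated Radon transforms. *SIAM J. Math. Anal.*, 16, 1985.

M. Mazzucchelli, M. Salo, and L. Tzou. A general support theorem for analytic double fibration transforms. arXiv:2306.05906, 2023.

E. T. Quinto. The invertibility of rotation invariant Radon transforms. *J. Math. Anal. Appl.*, 91, 1983.

J. Rabin, G. Peyré, J. Delon, and M. Bernot. Wasserstein barycenter and its application to texture mixing. In *Scale Space and Variational Methods in Computer Vision*, 2012.

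H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.*, 36, 1934.

A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888, 2026.
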